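\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newcommand{\zz}{{\mathbb Z}}
\newcommand{\nn}{{\mathbb N}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\veps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bin}{\mathrm{bin}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sharp asymptotics for the fixation probability in a frequency-dependent Wright-Fisher model with a dominant strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Wright-Fisher process of a fixed $2\times2$ game with a strictly dominant strategy, as the population size $N$ tends to infinity. We determine the logarithm of the probability that the dominant type is lost up to $O(\log^2N)$, uniformly in the initial state. When the initial frequency of this type is bounded away from one, we determine the probability itself with relative error $O(1/N)$. In particular, we obtain the $1/N$ correction to the branching process approximation. A fixed number of deleterious mutants takes over with probability asymptotic to $\Psi(N)N^{-\kappa}e^{-NI}$, where $\Psi$ is positive and periodic in $\log N$. We prove that $\kappa>0$ for almost every such game, and that $\kappa=1/2$ for sufficiently strong constant selection. In these cases no formula of the Moran-Kimura form is correct to within a bounded factor.
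\end{abstract}

\section{Introduction}
\label{intro}
In evolutionary game theory the reproductive success of an individual depends on the composition of the population around it. In a finite population without mutation one type eventually takes over, and the basic quantity to compute is the probability that a given type does so. For birth-death models there is a closed formula, whose large population asymptotics are well understood \cite{antal,assaf,souza}. No comparable formula is available for the Wright-Fisher process of Imhof and Nowak \cite{imhof}, in which the whole population is replaced at every step.

Most work on this process assumes weak selection, which leads to Kimura's formula and its relatives \cite{chalub,imhof,kimura}. For selection of fixed strength, Moran \cite{moran} bounded the fixation probability of the classical chain from both sides; see also \cite{burger}. The work closest to ours is that of Chumley, Aydogmus, Matzavinos and Roitershtein \cite{camr}. They extended Moran's bounds to games with a dominant strategy. They also proved that the fixation probability of $i$ advantageous mutants tends to $1-q^i$, where $q$ is the extinction probability of a Poisson branching process. Their limit theorem has no rate, and their two bounds on the probability of losing the advantageous type differ by a factor exponential in $i$.

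The purpose of this paper is to close that gap for large $N$, under the same assumption on the game. We identify the exponential rate for every initial state. We find exact asymptotics when the frequency of the dominant type is bounded away from one, and also when the number of individuals of the other type is fixed. In the last case the answer contains, for almost every game, a negative power of $N$ that has no counterpart in Moran's bounds, in Kimura's formula or in the birth-death model.

Section~\ref{model} describes the model. Section~\ref{results} states the results and relates them to earlier work, and Section~\ref{conclusion} lists conclusions and remaining questions. The proofs are in Section~\ref{proofs}, apart from a lemma on branching processes, which is proved in the Appendix.

\section{Mathematical model}
\label{model}
Each of $N$ individuals plays $A$ or $B$ in a symmetric game with positive payoffs
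\[
\begin{array}{c|cc} &A&B\\ \hline A&a&b\\ B&c&d\end{array}
\]
In \cite{camr,imhof} the fitness of an individual is $1-w$ plus $w$ times its mean payoff, where $w\in(0,1]$. Replacing each payoff $e$ by $1-w+we$ reduces the model to $w=1$, and from now on $a,b,c,d$ denote these effective payoffs. When $i$ individuals play $A$, the two fitnesses are
\[
f_N(i)=\frac{a(i-1)+b(N-i)}{N-1},\qquad g_N(i)=\frac{ci+d(N-i-1)}{N-1}.
\]
Write $\bin_{N,\xi}(k)=\binom Nk\xi^k(1-\xi)^{N-k}$. The number $X_t$ of $A$-players in generation $t$ is a Markov chain, absorbed at $0$ and $N$, with transition probabilities
\[
P(i,k)=\bin_{N,\xi_N(i)}(k),\qquad \xi_N(i)=\frac{if_N(i)}{if_N(i)+(N-i)g_N(i)}.
\]
Let $T$ be the absorption time, and put
\[
p_N(i)=P(X_T=N\mid X_0=i),\qquad u_N(i)=1-p_N(i).
\]
Thus $u_N(N-j)$ is the fixation probability of $j$ individuals of type $B$. The following assumption is in force unless we say otherwise.
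\begin{assume}
\label{assume1}
The payoffs do not depend on $N$, and $(a,b,c,d)$ belongs to $\cD=\{a>c>0,\ b>d>0\}$.
\end{assume}
This is equivalent to the standing assumption of \cite{camr} that $g_N/f_N$ stays in a compact subset of $(0,1)$ for large $N$. The \emph{classical chain} with fitness ratio $\lambda>1$ is the case $a=b=\lambda$, $c=d=1$.

For $x\in[0,1]$ let $f(x)=ax+b(1-x)$, $g(x)=cx+d(1-x)$, and
\[
F(x)=\frac{xf(x)}{xf(x)+(1-x)g(x)},\qquad \beta(x)=\frac d{g(x)}-\frac a{f(x)}.
\]
Put $\ell(x)=\log\frac x{1-x}$ and $L=\ell\circ F$. Then $L-\ell=\log(f/g)$ is positive and analytic on $[0,1]$. Also $L'>0$, because $e^L=z(az+b)/(cz+d)$ in terms of $z=e^{\ell}$. Define
\begin{equation}
\label{kl}
\KL(y\|\xi)=y\log\frac y\xi+(1-y)\log\frac{1-y}{1-\xi}=\int_\xi^y\frac{y-u}{u(1-u)}\,du
\end{equation}
and $h(x,y)=\KL(y\|F(x))$. The partial derivatives of $h$ are
\begin{equation}
\label{dh}
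\partial_1h(x,y)=L'(x)\bigl(F(x)-y\bigr),\qquad \partial_2h(x,y)=\ell(y)-L(x).
\end{equation}
Let $x=i/N\in(0,1)$ and $y=k/N$. Since $\ell(\xi_N(i))=L(x)+\beta(x)/N+O(N^{-2})$, we have, uniformly in $i$ and $k$,
\begin{equation}
\label{kernel}
P(i,k)=\bin_{N,F(x)}(k)\exp\Bigl\{\beta(x)\bigl(y-F(x)\bigr)+O\Bigl(\frac{x+y}N\Bigr)\Bigr\}.
\end{equation}
Moreover, $\bin_{N,\xi}(k)=\bin_{N,y}(k)e^{-N\KL(y\|\xi)}$ and $\frac1{N+1}\leq\bin_{N,y}(k)\leq1$. Hence
\begin{equation}
\label{crude}
\veps N^{-1}e^{-Nh(x,y)}\leq P(i,k)\leq Ce^{-Nh(x,y)}.
\end{equation}
Here and below $N$ is large, and $C$ and $\veps$ are positive constants, independent of $N$, that may change from line to line.

Finally, let $\lambda=F'(0)=b/d>1$ and $\mu=F'(1)=c/a<1$. Define $q\in(0,1)$, $r>1$, $\nu$ and $m$ by
\[
q=e^{\lambda(q-1)},\qquad r=e^{\mu(r-1)},\qquad \nu=\lambda q,\qquad m=\mu r.
\]
By convexity, $\nu<1<m$.

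\section{Results and discussion}
\label{results}
Section~\ref{prelim} summarizes the results and gives their background. The next three subsections define the functions involved and state the results in full. Section~\ref{numerics} contains an example.

\subsection{Preliminary discussion}
\label{prelim}
The main theorem of \cite{camr} provides explicit constants $0<\theta<\rho<1$ such that, for $N$ above an explicit threshold,
\begin{equation}
\label{old}
\frac{\theta^i-\theta^N}{1-\theta^N}\leq u_N(i)\leq\frac{\rho^i-\rho^N}{1-\rho^N},
\end{equation}
and it asserts that $u_N(i)\to q^i$ for fixed $i$. We prove the following.
\begin{theorem}[Summary of the results]
\label{main}
Under Assumption~\ref{assume1} there is a continuous, strictly increasing function $S$ on $[0,1]$, with $S(0)=0$ and $I:=S(1)$, for which the following hold as $N\to\infty$.
\begin{itemize}
\item[(i)] Uniformly in $0\leq i<N$,
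\begin{equation}
\label{uniform}
\log u_N(i)=-NS(i/N)+O(\log^2N).
\end{equation}
\item[(ii)] There are a set $\cR\subset[0,1)$, which contains $0$ and omits only finitely many points of each compact subset of $[0,1)$, and a positive analytic function $\cA$ on $\cR$, such that
\begin{equation}
\label{wkb}
u_N(i)=\cA(i/N)\,e^{-NS(i/N)}\bigl(1+O(i/N^2)\bigr)
\end{equation}
uniformly for $i/N$ in compact subsets of $\cR$.
\item[(iii)] There is $\kappa\in\{0\}\cup\{\frac12,\frac14,\frac16,\ldots\}$ such that, for each fixed $j\in\nn$,
\begin{equation}
\label{delet}
u_N(N-j)=\bigl(\Psi_j(N)+o(1)\bigr)N^{-\kappa}e^{-NI},
\end{equation}
where $\Psi_j$ is positive and continuous on $(0,\infty)$ and $\Psi_j(mz)=\Psi_j(z)$.
\item[(iv)] We have $\kappa>0$ outside a closed subset of $\cD$ of Lebesgue measure zero. For the classical chain, $\kappa>0$ if $\lambda\geq10$, and $\kappa=1/2$ if $\lambda$ is large enough.
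\end{itemize}
\end{theorem}
At $i=N-j$ each side of \eqref{old} is asymptotic to a constant times an exponential in $N$. So when $\kappa>0$, no choice of the constant $\rho$ or $\theta$ makes either side accurate to within a bounded factor.

Several ideas in the proofs come from elsewhere. Comparison with exponential sub- and supermartingales is the method of \cite{camr,moran}; we use it with a nonlinear exponent. Costs such as $h$ appear in large deviation principles for Wright-Fisher chains \cite{cerf,dalmau}. The form \eqref{wkb} is the WKB ansatz, used for birth-death games in \cite{assaf} and, together with further approximations, for Wright-Fisher chains in \cite{pande}. The description of optimal paths by an area-preserving map is familiar from the theory of noisy maps \cite{demaeyer}. Nonsmooth rate functions and log-periodic prefactors are known for small-noise diffusions \cite{graham,maier}. Our treatment of minimizers, including the barrier function $\Delta$ below, is modeled on Aubry-Mather theory \cite{aubry,mather}.

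\subsection{The rate function and uniform bounds}
\label{rate}
A \emph{path} from $x\in(0,1)$ is a finite sequence $x=x_0,x_1,\ldots,x_n=0$ with $x_t\in(0,1)$ for $t<n$. Its \emph{cost} is $\sum_{t<n}h(x_t,x_{t+1})$. Let $S(x)$ be the infimum of the costs of paths from $x$, and put $S(0)=0$ and $I=S(1)=\sup_{x<1}S(x)$.
\begin{lemma}
\label{lemS}
The function $S$ is finite, continuous and strictly increasing on $[0,1]$. For $0<x<1$,
\begin{equation}
\label{bellman}
S(x)=\min_{0\leq y\leq1}\bigl(h(x,y)+S(y)\bigr),
\end{equation}
and the set $M(x)$ of minimizers is contained in $(0,x)$.
\end{lemma}
\begin{theorem}
\label{thm1}
With this function $S$, the estimate \eqref{uniform} holds uniformly in $0\leq i<N$.
\end{theorem}

\subsection{Exact asymptotics away from the upper boundary}
\label{bulk}
Call $x\in(0,1)$ \emph{regular} if $M(x)$ consists of one point $y$, the function $S$ is analytic near $y$, and $1+y(1-y)S''(y)>0$. In that case put $\varphi(x)=y$ and
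\begin{equation}
\label{J}
J(x)=\frac{e^{\beta(x)(y-F(x))}}{\sqrt{1+y(1-y)S''(y)}}.
\end{equation}
We also call $0$ regular, with $\varphi(0)=0$ and $J(0)=1$. Let $\cR$ be the set of regular points.

The starting point is a local construction. It will be used at both boundaries, so we state it without Assumption~\ref{assume1}.
\begin{lemma}
\label{local}
Let $a,b,c,d>0$ and $\lambda=b/d\neq1$. Let $q\neq1$ solve $q=e^{\lambda(q-1)}$, and put $\nu=\lambda q$. There are functions $S_0,\varphi_0,\cA_0$, analytic near $x=0$ jointly in $x$ and the payoffs, with
\[
S_0(0)=\varphi_0(0)=0,\quad S_0'(0)=-\log q,\quad \varphi_0'(0)=\nu,\quad \cA_0(0)=1,
\]
such that for small $x>0$ and $y=\varphi_0(x)$,
\begin{equation}
\label{hj}
S_0(x)=h(x,y)+S_0(y),\quad S_0'(y)=L(x)-\ell(y),\quad \cA_0(x)=J_0(x)\cA_0(y).
\end{equation}
Here $J_0$ is given by \eqref{J} with $S_0$ in place of $S$.
\end{lemma}
\begin{theorem}
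\label{thm2}
\begin{itemize}
\item[(a)] The set $\cR$ is open in $[0,1)$, contains $M(x)$ for every $x\in(0,1)$, and omits only finitely many points of each compact subset of $[0,1)$.
\item[(b)] The functions $S$, $\varphi$ and $\cA=\prod_{t\geq0}J\circ\varphi^t$ are analytic on $\cR$ and coincide with $S_0,\varphi_0,\cA_0$ near $0$. Formula \eqref{wkb} holds uniformly on compact subsets of $\cR$.
\item[(c)] Let $x\in(0,1)$ be arbitrary, and let $\mathcal O\subset\cR$ be a compact neighborhood of $M(x)$. Then, uniformly for $i/N$ near $x$,
\[
u_N(i)=\bigl(1+O(1/N)\bigr)\sum_{k/N\in\mathcal O}P(i,k)\,\cA(k/N)\,e^{-NS(k/N)}.
\]
\end{itemize}
\end{theorem}
Part (c) covers the points missing from $\cR$. Expanding (b) at zero refines the limit theorem of \cite{camr}.
\begin{corollary}
\label{cor}
There is $\delta>0$ such that, uniformly in $1\leq i\leq\delta N$,
\[
p_N(i)=1-q^i\exp\Bigl\{\frac{\alpha_1i-\alpha_2i^2}N+O\Bigl(\frac{i^3}{N^2}\Bigr)\Bigr\},
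\]
where
\[
\alpha_2=\frac{1-q}{1-\nu^2}\Bigl(\frac{ad-bc}{d^2}+\frac{\lambda(2-\lambda-\nu)}2\Bigr),\qquad
\alpha_1=\frac{(1-q)(a-b)/d-\nu\alpha_2}{1-\nu}.
\]
\end{corollary}
Thus $u_N(i)\sim q^i$ for $i=o(\sqrt N)$. If $\alpha_2\neq0$, this fails when $i$ is of order $\sqrt N$.

\subsection{Branching process limit for deleterious mutants}
\label{branching}
Exchange the names of the two types, so that the payoffs become $(d,c,b,a)$ and the variable is the frequency $y$ of type $B$. Denote by $-V,\psi,\cB$ the three functions that Lemma~\ref{local} then provides. They satisfy $V'(0)=\log r$, $\psi'(0)=m$ and
\begin{equation}
\label{V}
V(\psi(y))=V(y)+h\bigl(1-y,1-\psi(y)\bigr).
\end{equation}
By Koenigs' theorem there is a function $K(y)=y+O(y^2)$, analytic near $0$, with $K\circ\psi=mK$. Fix $\delta_0>0$ so small that on $[0,2\delta_0]$ all this is valid, $\psi'>1$, and $K',\cB>0$. Put
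\[
\Delta(y)=V(y)+S(1-y)-I,\qquad \Theta(y)=\frac{K'(y)\,\cA(1-y)}{K(y)\,\cB(y)},
\]
the latter when $1-y\in\cR$. One may read $\Delta(y)$ as the extra cost of making the mutants pass through frequency $y$ on their way to fixation.

Let $Z_t$ be a Galton-Watson process with Poisson($m$) offspring and $Z_0=j$. It is classical \cite[Chapters I and II]{athreya} that $m^{-t}Z_t$ converges in $L^2$ to a variable $W_j$ whose law consists of an atom $r^{-j}$ at zero and a continuous, strictly positive density $\omega_j$ on $(0,\infty)$. Define
\[
\Pi_j(z)=\sum_{t\in\zz}zm^{-t}\omega_j(zm^{-t}),\qquad z>0.
\]
This function is finite and continuous by Lemma~\ref{gw}. It is positive, and $\Pi_j(mz)=\Pi_j(z)$.
\begin{theorem}
\label{thm3}
On $(0,\delta_0)$ we have $\Delta\geq0$, and $1-y\in\cR$ whenever $\Delta(y)=0$. For every small $\delta>0$ the interval $[\delta,\psi(\delta)]$ contains a zero of $\Delta$. Formula \eqref{delet} holds for each $j\in\nn$, with $\kappa$ and $\Psi_j$ given as follows.
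\begin{itemize}
\item[(a)] If $\Delta\equiv0$ on $(0,\delta_0)$, then $\kappa=0$ and, for small $\delta$,
\[
\Psi_j(z)=r^j\int_\delta^{\psi(\delta)}\Theta(y)\,\Pi_j(zK(y))\,dy.
\]
\item[(b)] Otherwise the zeros of $\Delta$ in $(0,\delta_0)$ are isolated. Take a small $\delta$ with $\Delta(\delta)>0$. Let $2n$ be the largest order of a zero in $(\delta,\psi(\delta))$, and let $\mathcal Z$ be the set of zeros of that order there. Then $\kappa=1/(2n)$ and
\[
\Psi_j(z)=2\Gamma(1+\kappa)\,r^j\sum_{y\in\mathcal Z}\Bigl(\frac{(2n)!}{\Delta^{(2n)}(y)}\Bigr)^{\kappa}\Theta(y)\,\Pi_j(zK(y)).
\]
In this case, for all large $j$, the function $\Psi_j$ is not constant and $N^\kappa e^{NI}u_N(N-j)$ has no limit.
\end{itemize}
\end{theorem}
The power of $N$ has a simple explanation. After an exponential change of measure the mutants are supercritical, and their frequency in generation $t$ is about $K^{-1}(W_jm^t/N)$. Limit theorems with such a random initial condition are known for density-dependent populations \cite{cjk}; we need a local version, which is Lemma~\ref{green}. In case (b), only trajectories that pass within about $N^{-\kappa}$ of a zero of $\Delta$ contribute. The next theorem shows that this case is the rule.
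\begin{theorem}
\label{thm4}
\begin{itemize}
\item[(a)] Let $ad=bc$, as in the classical chain. Then $\kappa>0$ if $\lambda\geq10$. There is an absolute constant $\lambda_0$ such that $\kappa=1/2$ if $\lambda\geq\lambda_0$.
\item[(b)] The set $\cE\subset\cD$ of games with $\kappa=0$ is closed in $\cD$ and has Lebesgue measure zero. For the classical chain, the values of $\lambda$ with $\kappa=0$ have no accumulation point in $(1,\infty)$.
\end{itemize}
\end{theorem}

\subsection{Numerical example}
\label{numerics}
The example simulated in \cite{camr} has payoffs $(4,2,3,1)$ and $w=0.3$, so the effective payoffs are $(1.9,1.3,1.6,1)$. Here $q\approx0.5770$, $\alpha_1\approx1.633$ and $\alpha_2\approx-0.206$. To first order in $1/N$, Corollary~\ref{cor} gives
\[
p_N(1)\approx0.4230-\frac{1.06}N,\qquad u_N(i)^{1/i}-q\approx\frac{0.942+0.119\,i}N.
\]
For $1\leq i\leq10$ the last numerator lies between $1.06$ and $2.13$. In \cite{camr} a single value $q_N$ is fitted to $u_N(i)=q_N^i$ over this range of $i$. The fits reported there give $N(q_N-q)=1.60$ at $N=50$ and $1.39$ at $N=100$.

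\section{Conclusion}
\label{conclusion}
For a fixed game with a dominant strategy and a large population, we have shown the following.
\begin{enumerate}
\item One variational problem gives the exponential rate of the probability of losing the dominant type, from every initial state.
\item For a fixed number of advantageous mutants, the branching process approximation has an explicit $1/N$ correction with remainder $O(N^{-2})$.
\item For almost every game, the fixation probability of a deleterious mutant is smaller than $e^{-NI}$ by a power of $N$.
\end{enumerate}
Some questions remain. When $N-i\to\infty$ and $N-i=o(N)$, we have proved only \eqref{uniform}. We do not know whether $\kappa=1/2$ for every game in $\cD$, or even whether $\cE$ is empty. We have shown that $\Psi_j$ is nonconstant only for $\kappa>0$ and large $j$.

\section{Proofs}
\label{proofs}
The results are proved in the order in which they were stated. Theorem~\ref{main} follows from Theorems~\ref{thm1}, \ref{thm2}, \ref{thm3} and~\ref{thm4}.

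\subsection{Proofs of Lemma~\ref{lemS} and Theorem~\ref{thm1}}
By \eqref{dh}, in the region $y<F(x)$ the function $h$ is strictly increasing in $x$ and decreasing in $y$. We have $F(x)-x\asymp x(1-x)$, and $u(1-u)\asymp x(1-x)$ as long as $\ell(u)-\ell(x)$ is bounded. So \eqref{kl} gives
\begin{equation}
\label{hlow}
h(x,y)\geq h(x,x)\geq\veps x(1-x),\qquad y\leq x.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lemS}]
Let $0<x\leq x'<1$. In a path from $x'$, let $t$ be the last index with $x_t\geq x$. Then $h(x_t,x_{t+1})\geq h(x,x_{t+1})$, and so
\[
S(x')\geq\inf_{y<x}\bigl(h(x,y)+S(y)\bigr)\geq S(x).
\]
Thus $S$ is nondecreasing and equals the middle expression. Repeating the shortcut shows that strictly decreasing paths suffice in the definition of $S$. Since $\partial_1h(x,y)\leq\partial_1h(x,0)$,
\[
0\leq S(x')-S(x)\leq h(x',0)-h(x,0).
\]
This also holds for $x=0$, and $h(x,0)=-\log(1-F(x))$. Hence $S$ is locally Lipschitz on $[0,1)$. For $x\geq3/4$, a step that doubles $1-x$ costs $O(1-x)$ by \eqref{kl}. Summing a geometric series gives $I<\infty$. So $S$ is continuous on $[0,1]$, and \eqref{bellman} holds with a minimizer in $[0,x]$.

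Let $x<x'<1$, and let $y\leq x'$ be a minimizer for $x'$. If $y\geq x$, then $S(x')\geq h(x',x')+S(x)>S(x)$. If $y<x$, then $S(x')>h(x,y)+S(y)\geq S(x)$. So $S$ is strictly increasing. Together with \eqref{hlow}, this excludes $y\geq x$ from $M(x)$. Finally, $0\notin M(x)$ because $\partial_2h(x,0+)=-\infty$ while $S$ is Lipschitz near $0$.
\end{proof}

There are constants $\eta,\veps>0$ such that
\begin{equation}
\label{merge}
h(x,y)+h(y,z)\geq h(x,z)+\veps x(1-x)
\end{equation}
whenever $x>y>z$ and $\ell(x)-\ell(z)\leq\eta$. Indeed,
\[
h(x,z)-h(y,z)=\int_y^xL'(u)(F(u)-z)\,du\leq C\eta\,x(1-x),
\]
and \eqref{hlow} applies to $h(x,y)$. Call a strictly decreasing path \emph{efficient} if $\ell(x_{t+2})<\ell(x_t)-\eta$ for all $t$. By \eqref{merge}, deleting points turns any strictly decreasing path into an efficient one without raising its cost.

\begin{proof}[Proof of Theorem~\ref{thm1}]
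Let $0<i<N$ and $x=i/N$.

\emph{Lower bound.} Take an efficient path from $x$ of cost at most $S(x)+1/N$. Put $k_t=\lfloor Nx_t\rfloor$, and stop at the first $n$ with $k_n=0$. Since $|\ell(x_t)|\leq\log N$ for $t<n$, we have $n=O(\log N)$. By monotonicity and \eqref{dh},
\[
h(k_t/N,k_{t+1}/N)\leq h(x_t,k_{t+1}/N)\leq h(x_t,x_{t+1})+CN^{-1}\log N.
\]
Now \eqref{crude} gives $u_N(i)\geq\prod_{t<n}P(k_t,k_{t+1})\geq e^{-NS(x)-C\log^2N}$.

\emph{Upper bound.} The drift $N\xi_N(k)-k$ is at least $\veps$ for $0<k<N$, so the mean of $T$ is at most $CN$. Decompose the event $X_T=0$ at the last time at which $X_t\geq i$. Using \eqref{crude} and the monotonicity of $h$,
\[
u_N(i)\leq CN\max_{i\leq k<N}\sum_{l<i}P(k,l)u_N(l)\leq CN^2\max_{l<i}e^{-Nh(i/N,l/N)}u_N(l).
\]
By iteration,
\[
\log u_N(i)\leq\max\Bigl\{n\log(CN^2)-N\sum_{t<n}h(k_t/N,k_{t+1}/N)\Bigr\},
\]
where the maximum is over all $n$ and all integers $i=k_0>\cdots>k_n=0$. Consider a maximizing sequence, and let $C_1$ be a large constant. If $\min(k_t,N-k_t)\geq C_1\log N$ and $t+2\leq n$, then $\ell(k_{t+2}/N)<\ell(k_t/N)-\eta$. Otherwise, by \eqref{merge}, deleting $k_{t+1}$ would increase the expression. There are only $O(\log N)$ other values of $k_t$. Hence $n=O(\log N)$, and the maximum is at most $-NS(x)+C\log^2N$.
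\end{proof}

\subsection{Proof of Lemma~\ref{local} and a one-step estimate}
We use the analytic invariant manifold theorem. It states that at a saddle fixed point of a real-analytic local diffeomorphism of the plane, the local stable and unstable manifolds are analytic curves tangent to the eigendirections, and that they depend analytically on analytic parameters \cite{cabre}.

\begin{proof}[Proof of Lemma~\ref{local}]
Let $H(x,\zeta)=-\log(1-F(x)+F(x)e^{-\zeta})$ and $\zeta_*=-\log q$. Then $H(0,\zeta)=0$ and $\partial_1H(0,\zeta)=\lambda(1-e^{-\zeta})$, so $\partial_1\partial_2H(0,\zeta_*)=\nu$. The equations
\begin{equation}
\label{map}
\zeta=\partial_1H(x,\zeta'),\qquad x'=\partial_2H(x,\zeta')
\end{equation}
therefore define an analytic local diffeomorphism $(x,\zeta)\mapsto(x',\zeta')$ fixing $(0,\zeta_*)$. Its derivative there is triangular, with eigenvalues $\nu\neq1$ and $1/\nu$, and the eigenvector for $1/\nu$ is vertical. The invariant manifold belonging to $\nu$ is thus a graph, which we write as $\zeta=S_0'(x)$ with $S_0(0)=0$. The map acts on this graph by $x'=\varphi_0(x)$, where $\varphi_0'(0)=\nu$.

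Put $y=\varphi_0(x)$ and $\zeta'=S_0'(y)$. Then
\begin{equation}
\label{hj2}
S_0(x)=H(x,\zeta')-\zeta'y+S_0(y),
\end{equation}
since both sides vanish at $0$ and have the same derivative by \eqref{map}. For $x>0$ the second equation in \eqref{map} says that $\zeta'=L(x)-\ell(y)$, and then $H(x,\zeta')-\zeta'y=h(x,y)$. This gives the first two identities in \eqref{hj}. As $J_0(x)=1+O(x)$, the third is solved by $\cA_0=\prod_{t\geq0}J_0\circ\varphi_0^t$ if $\nu<1$, and by $\cA_0=\prod_{t\geq1}(1/J_0)\circ\varphi_0^{-t}$ if $\nu>1$. The products converge uniformly in a complex neighborhood of $0$.
\end{proof}

Extend $S_0$ in any way to a smooth function on $[0,1]$, and put $R_y(s)=S_0(y+s)-S_0(y)-S_0'(y)s$. Let $x=i/N$ be small, and let $y=\varphi_0(x)$ and $\zeta'=S_0'(y)$. Since $\bin_{N,F(x)}(k)e^{-\zeta'k}=e^{-NH(x,\zeta')}\bin_{N,y}(k)$, formulas \eqref{kernel} and \eqref{hj2} give
\begin{multline}
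\label{tilt}
P(i,k)\,e^{NS_0(x)-NS_0(k/N)}\\
=\bin_{N,y}(k)\exp\Bigl\{-NR_y\Bigl(\frac kN-y\Bigr)+\beta(x)\Bigl(\frac kN-F(x)\Bigr)+O\Bigl(\frac{i+k}{N^2}\Bigr)\Bigr\}.
\end{multline}
We also need two bounds, valid for all $z\in[0,1]$:
\begin{equation}
\label{klb}
\KL(z\|y)\geq\frac{(z-y)^2}{2\max(y,z)},\qquad \KL(z\|y)\geq C_2(z-y)^2.
\end{equation}
The first follows from \eqref{kl}. The second holds for any given $C_2$ once $y$ is small enough. Indeed, it follows from the first when $z\leq1/(2C_2)$, and for larger $z$ we have $\KL(z\|y)\to\infty$ uniformly as $y\to0$.

\begin{lemma}
\label{onestep}
There is $\delta>0$ such that for every smooth $U$ on $[0,1]$, uniformly in $0<x=i/N\leq\delta$,
\[
\sum_kP(i,k)U(k/N)e^{-NS_0(k/N)}=e^{-NS_0(x)}\bigl(J_0(x)U(\varphi_0(x))+O(x/N)\bigr).
\]
\end{lemma}
\begin{proof}
Let $y=\varphi_0(x)$, so that $y\asymp x$. Let $\Xi=N^{-1/2}\sum_{n\leq N}e_n$, where the $e_n$ are independent centered Bernoulli($y$) variables. Let $\Xi'$ be a centered Gaussian variable with variance $y(1-y)$. Replace the $e_n$ one at a time by Gaussian variables of that variance, and let $\Xi_n$ be the $n$-th mixed sum with its $n$-th term omitted. By \eqref{klb} and Legendre duality, $Ee^{te_n}\leq e^{t^2/(4C_2)}$. So, for any given $C_3$, the variables $\exp(2C_3\Xi_n^2)$ have bounded means if $\delta$ is small.

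Let $\phi$ and its first seven derivatives be $O(e^{C_3z^2})$. The third and fourth absolute moments of $e_n$ and of its replacement are $O(y)$, so Taylor's formula gives
\[
E\phi(\Xi)-E\phi(\Xi')=\frac{Ee_1^3}{6N^{3/2}}\sum_{n\leq N}E\phi'''(\Xi_n)+O(y/N)=O(y/\sqrt N).
\]
The same estimate compares $E\phi'''(\Xi_n)$ with its value for a centered Gaussian variable, and that value is zero if $\phi$ is even. Thus
\begin{align*}
E\phi(\Xi)&=E\phi(\Xi')+O(y/N)&&\text{for even }\phi,\\
E\phi(\Xi)&=O(y/\sqrt N)&&\text{for odd }\phi.
\end{align*}
In particular $E\,\Xi^2e^{C\Xi^2}=O(y)$ for $C<C_3$.

Put $U_1(s)=U(s)e^{\beta(x)(s-F(x))}$. Taylor's formula gives
\begin{multline*}
U_1\Bigl(y+\frac z{\sqrt N}\Bigr)e^{-NR_y(z/\sqrt N)}\\
=e^{-S_0''(y)z^2/2}\Bigl(U_1(y)+\frac{U_1'(y)z-U_1(y)S_0'''(y)z^3/6}{\sqrt N}\Bigr)+O\Bigl(\frac{z^2e^{Cz^2}}N\Bigr),
\end{multline*}
where the constant in the last exponent depends only on $S_0$. Take $C_3$ larger than this constant and than $\max|S_0''|$. Setting $z=\Xi$ and taking expectations, we obtain
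\[
U_1(y)\bigl(1+y(1-y)S_0''(y)\bigr)^{-1/2}+O(y/N)=J_0(x)U(y)+O(x/N).
\]
The error term in \eqref{tilt} adds $O(N^{-1})E(x+|\Xi|/\sqrt N)e^{C\Xi^2}$. By the Cauchy-Schwarz inequality and $x\geq1/N$, this is also $O(x/N)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm2} and Corollary~\ref{cor}}
\label{proof2}
\emph{Step 1: a neighborhood of zero.} Extend $S_0$ and $\cA_0$ smoothly so that both are positive on $(0,1]$. Put
\[
v_\pm(i)=\cA_0(x)e^{-NS_0(x)}(1\pm C_4x/N),\qquad x=i/N.
\]
Apply Lemma~\ref{onestep} to $\cA_0(s)$ and to $s\cA_0(s)$. Since $x-\varphi_0(x)\geq\veps x$ for small $x$, we can choose $\delta$ and $C_4$ so that, for large $N$, the function $v_+$ is superharmonic and $v_-$ is subharmonic for $P$ on $[1,\delta N]$. Let $\pi(i)$ be the probability that the chain started at $i$ leaves this interval by jumping to $0$. Optional stopping and Theorem~\ref{thm1} give, respectively,
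\[
v_-(i)-Ce^{-\veps N}\leq\pi(i)\leq v_+(i),\qquad \pi(i)\leq u_N(i)\leq\pi(i)+Ce^{-\veps N}.
\]
Choose $\delta'\leq\delta$ so that $S_0<\veps/2$ on $[0,\delta']$. Then \eqref{wkb} holds on $[0,\delta']$ with $S_0,\cA_0$ in place of $S,\cA$. Comparison with \eqref{uniform} shows that $S=S_0$ there. Decrease $\delta'$ so that $1+y(1-y)S_0''(y)>0$ on $[0,\delta']$. Then $h(x,\cdot)+S$ is strictly convex on that interval, and by \eqref{hj} its critical point is $\varphi_0(x)$ when $0<x\leq\delta'$. Since $M(x)\subset(0,x)$, all points of $[0,\delta']$ are regular, with $\varphi=\varphi_0$ and $\cA=\cA_0$.

\emph{Step 2: propagation.} Call a point \emph{good} if it has a neighborhood of regular points on which $S,\varphi,\cA$ are defined and analytic and \eqref{wkb} holds uniformly. Let $\mathsf G(x)$ be the statement that all points of $M(x)$ are good. We prove two implications.

First, \emph{if $\mathsf G(x)$ holds and $x$ is regular, then $x$ is good.} Let $\mathcal O$ be a small compact neighborhood of $M(x)$. By continuity, $h(x',y)+S(y)\geq S(x')+\veps$ for $x'$ near $x$ and $y\notin\mathcal O$. The implicit function theorem shows that all such $x'$ are regular and that $\varphi$ and $S$ are analytic near $x$. So is $\cA=J\cdot(\cA\circ\varphi)$. By \eqref{crude} and Theorem~\ref{thm1}, the terms with $k/N\notin\mathcal O$ make up an exponentially small fraction of $u_N(i)=\sum_kP(i,k)u_N(k)$. For the other terms put $x'=i/N$ and $y=k/N$. Stirling's formula and \eqref{kernel} give
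\[
P(i,k)u_N(k)=\frac{\cA(y)\,e^{\beta(x')(y-F(x'))}}{\sqrt{2\pi Ny(1-y)}}\,e^{-N(h(x',y)+S(y))}\bigl(1+O(1/N)\bigr).
\]
The function $h(x',\cdot)+S$ has a nondegenerate minimum at $y=\varphi(x')$, with second derivative $\frac1{y(1-y)}+S''(y)$. By Laplace's method the sum is
\[
J(x')\,\cA(\varphi(x'))\,e^{-NS(x')}\bigl(1+O(1/N)\bigr),
\]
which is \eqref{wkb}.

Second, \emph{if $y\in M(x)$ and $\mathsf G(y)$ holds, then $y$ is regular.} Let $z\in M(y)$. The function $(y',z')\mapsto h(x,y')+h(y',z')+S(z')$ is analytic near $(y,z)$ and attains its minimum $S(x)$ there. The condition $\partial_2h(x,y)+L'(y)(F(y)-z)=0$ determines $z$, so $M(y)=\{z\}$. The Hessian is positive semidefinite, and its off-diagonal entry $-L'(y)$ is not zero. Hence its diagonal entry $\frac1{z(1-z)}+S''(z)$ is strictly positive, and $y$ is regular.

Together these show that $\mathsf G(x)$ holds if $\mathsf G(y)$ holds for all $y\in M(x)$. By Step~1, $\mathsf G$ holds on $(0,\delta']$. Given $x_*<1$, Lemma~\ref{lemS} and compactness give $\veps>0$ with $M(x)\subset(0,x-\veps]$ for all $x\in[\delta',x_*]$. By induction, $\mathsf G$ holds on $(0,x_*]$, and hence on $(0,1)$. This proves (b) and the first two claims of (a). The restriction to $\mathcal O$ above did not use the regularity of $x$, so (c) follows as well.

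\emph{Step 3: nonregular points are isolated.} Fix $x_*\in(0,1)$. The function $h(x_*,\cdot)+S$ is analytic near the compact set $M(x_*)\subset(0,1)$. If that set were infinite, it would contain an interval, and analyticity at an endpoint of a maximal such interval would give a contradiction. So $M(x_*)$ is finite, and $\ell+S'$ is nonconstant near each of its points.

For $x$ near $x_*$, every minimizer lies near $M(x_*)$ and solves $\ell(y)+S'(y)=L(x)$. On either side of $x_*$ the real solutions form finitely many branches of simple roots, each a convergent Puiseux series in $|x-x_*|$. Along a branch, $h(x,y)+S(y)$ is a Puiseux series with derivative $L'(x)(F(x)-y)$ in $x$. Distinct branches therefore give distinct series, and hence distinct values for $x\neq x_*$ close to $x_*$. For such $x$ the minimizer is unique and nondegenerate, so $x$ is regular. This completes the proof of Theorem~\ref{thm2}.\qed

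\begin{proof}[Proof of Corollary~\ref{cor}]
Differentiate $S_0'(x)=\partial_1H(x,S_0'(\varphi_0(x)))$ at $x=0$ to get
\[
(1-\nu^2)S_0''(0)=(1-q)F''(0)+\lambda^2(1-q)^2.
\]
Since $F''(0)/2=(ad-bc)/d^2-\lambda(\lambda-1)$, we find $S_0''(0)=2\alpha_2$. The last identity in \eqref{hj} gives $(1-\nu)\cA_0'(0)=(1-a/b)(\nu-\lambda)-\nu\alpha_2$, that is, $\cA_0'(0)=\alpha_1$. It remains to expand \eqref{wkb} at zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm3}}
\emph{The barrier.} By \eqref{bellman} and \eqref{V}, $\Delta(\psi^{-1}(y))\leq\Delta(y)$ on $(0,2\delta_0]$, with equality exactly when $1-y\in M(1-\psi^{-1}(y))$. Since $\psi^{-t}(y)\to0$ and $\Delta(0)=0$, it follows that $\Delta\geq0$. Using Theorem~\ref{thm2}(a), we also see that if $\Delta(y)=0$, then
\begin{equation}
\label{zeros}
\Delta(\psi^{-1}(y))=0,\qquad 1-y\in\cR,\qquad \varphi(1-\psi^{-1}(y))=1-y.
\end{equation}
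In particular $\Delta$ is analytic near each of its zeros. The nonisolated zeros thus form an open and closed subset of $(0,\delta_0)$. So either $\Delta\equiv0$ there, or all zeros are isolated and of finite even order.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,\delta_0]$ and to $0$ beyond $2\delta_0$. Replace $V$ by $\chi V+(1-\chi)I$. Then $V$ is smooth and $\Delta\geq0$ on all of $[0,1]$. Extend $\cB$ to a smooth positive function on $[0,1]$.

\emph{Change of measure.} Fix $j$ and a small $\delta>0$. Let $Y_t=N-X_t$ start at $j$, and let $\tau$ be its exit time from $[1,\delta N]$. For $k,l\geq1$ put
\begin{gather*}
v(k)=\cB(k/N)e^{NV(k/N)},\qquad Q(k,l)=P(N-k,N-l)\frac{v(l)}{v(k)},\\
G(l)=\frac{v(l)}{v(j)}\sum_{t\geq0}P(Y_t=l,\ t\leq\tau).
\end{gather*}
The Markov property gives
\begin{align}
\label{forward}
G(l)&=\mathbf 1_{\{l=j\}}+\sum_{1\leq k\leq\delta N}G(k)Q(k,l),\\
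\label{exit}
u_N(N-j)&=v(j)\sum_{l>\delta N}G(l)\,\frac{u_N(N-l)}{v(l)}.
\end{align}
For $k\leq\delta_0N$ let $\varpi(k)=K'(k/N)/(NK(k/N))$. This is of order $1/k$.
\begin{lemma}
\label{green}
Let $l_\pm=\psi(\delta)N\pm N^{2/3}$. Uniformly in $\delta N<l\leq l_-$,
\[
G(l)=\varpi(l)\bigl(\Pi_j(NK(l/N))+o(1)\bigr).
\]
Moreover, $G(l)\leq C/N$ for $\delta N<l\leq l_+$, and $G(l)\leq Ce^{-\veps N^{1/3}}$ for $l>l_+$.
\end{lemma}
\begin{proof}
\emph{Step 1: fixed states.} As $N\to\infty$, the law of a step of $Y$ from $k$ tends to Poisson($\mu k$), and $v(k)\to r^k$. Since $\log r=m-\mu$,
\[
r^{l-k}e^{-\mu k}\frac{(\mu k)^l}{l!}=e^{-mk}\frac{(mk)^l}{l!}.
\]
For small $\delta$ there is $\mu_1<1$ with $E(Y_{t+1}\mid Y_t=k)\leq\mu_1k$ for $k\leq\delta N$. Hence $P(Y_t=l,\ t\leq\tau)\leq j\mu_1^t$. By dominated convergence, for each fixed $l$,
\begin{equation}
\label{fixedl}
G(l)\to G_\infty(l):=\sum_{t\geq0}P(Z_t=l).
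\end{equation}

\emph{Step 2: the kernel $Q$.} We use \eqref{tilt} with the types exchanged, for $k\leq2\delta N$. Write $\bar k=N\psi(k/N)$. For small $\delta$, the second bound in \eqref{klb} shows that $|R_y(z-y)|\leq\frac12\KL(z\|y)$ at $y=\bar k/N$. The first bound then gives
\begin{equation}
\label{tail}
Q(k,l)\leq C\exp\Bigl\{-\frac{(l-\bar k)^2}{4\max(l,\bar k)}\Bigr\}.
\end{equation}
Let $l\leq l_+$ exceed a large constant, and put $\Lambda(l)=\{k\leq2\delta N:|l-\bar k|\leq l^{3/5}\}$. Since $\psi'(0)=m>1$, we have $\Lambda(l)\subset[l/(3m),\vartheta l]$ for a constant $\vartheta<1$. By \eqref{tail},
\begin{equation}
\label{outside}
\sum_{k\leq\delta N,\ k\notin\Lambda(l)}Q(k,l)\leq Ce^{-\veps l^{1/5}}.
\end{equation}
Now let $k\in\Lambda(l)$ and $z=l/N$. Apply Stirling's formula in \eqref{tilt} and expand the exponent to second order. The remainder is $O(|l-\bar k|^3/l^2)=O(l^{-1/5})$. By the last identity in \eqref{hj}, the ratio $\cB(z)/\cB(k/N)$ and the factor containing $\beta$ combine to $(1-z(1-z)V''(z))^{1/2}(1+O(l^{-2/5}))$. Therefore
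\[
Q(k,l)=\frac{1+O(l^{-1/5})}{\sqrt{2\pi N\varsigma^2}}\exp\Bigl\{-\frac{(l-\bar k)^2}{2N\varsigma^2}\Bigr\},\qquad
\frac1{\varsigma^2}=\frac1{z(1-z)}-V''(z).
\]
Here $N\varsigma^2\asymp l$. Consecutive values of $\bar k$ differ by $\psi'(k/N)+O(1/N)$, so comparison with the Gaussian integral gives
\[
\sum_{k\in\Lambda(l)}\psi'(k/N)Q(k,l)=1+O(l^{-1/5}).
\]
From $K\circ\psi=mK$ we get, for $k\in\Lambda(l)$,
\begin{equation}
\label{phase}
\frac{mK(k/N)}{K(l/N)}=1+O(l^{-2/5}),\qquad \frac{\varpi(k)}{\psi'(k/N)\varpi(l)}=1+O(l^{-2/5}).
\end{equation}
Consequently
\begin{equation}
\label{invariant}
\sum_{k\in\Lambda(l)}\varpi(k)Q(k,l)=\varpi(l)\bigl(1+O(l^{-1/5})\bigr).
\end{equation}

\emph{Step 3: iteration.} Let $\widehat G=G/\varpi$ and $G^*=\max_{k\leq\delta N}\widehat G(k)$. If $l\leq l_-$, then $\Lambda(l)\subset[1,\delta N]$. For such $l$, formulas \eqref{forward}, \eqref{outside} and \eqref{invariant} show that $\widehat G(l)$ is a convex combination of the values of $\widehat G$ on $\Lambda(l)$, up to an error $O(l^{-1/5}G^*)$.

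Fix a large integer $n$, and apply this repeatedly until the index is at most $n$. The indices decrease geometrically, so the errors are summable. For $n<l\leq l_-$ we obtain
\begin{equation}
\label{average}
\widehat G(l)=\sum_k\pi_l(k)\widehat G(k)+O(n^{-1/5}G^*),
\end{equation}
where $\pi_l$ is a probability distribution on $[n/(3m),n]$. By \eqref{phase}, for $k$ in its support the number $\log_m(K(l/N)/K(k/N))$ is within $O(n^{-2/5})$ of an integer. The implied constants do not depend on $n$ or $N$.

For large $n$, \eqref{average} gives $G^*\leq\max_{k\leq n}\widehat G(k)+G^*/2$. So $G^*$ is bounded in $N$, by \eqref{fixedl}. For fixed $k$ we have $\widehat G(k)\to kG_\infty(k)$ and $NK(k/N)\to k$. By Lemma~\ref{gw}, $kG_\infty(k)-\Pi_j(k)\to0$ as $k\to\infty$. Also $\Pi_j(z)$ is uniformly continuous in $\log z$. Letting $N\to\infty$ and then $n\to\infty$ in \eqref{average} proves the first assertion.

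Since $G\leq C\varpi$ on $[1,\delta N]$, the bound for $\delta N<l\leq l_+$ follows from \eqref{forward}, \eqref{outside} and \eqref{invariant}. The bound for $l>l_+$ follows from \eqref{forward} and \eqref{tail}.
\end{proof}

\emph{Completion of the proof.} Let $y=l/N$. By Theorem~\ref{thm1}, for all $l$,
\begin{equation}
\label{rough}
e^{NI}u_N(N-l)/v(l)\leq e^{-N\Delta(y)+C\log^2N}.
\end{equation}
By \eqref{zeros} and Theorem~\ref{thm2}, near any zero of $\Delta$ in $(0,\delta_0)$,
\begin{equation}
\label{fine}
e^{NI}u_N(N-l)/v(l)=\frac{\cA(1-y)}{\cB(y)}\,e^{-N\Delta(y)}\bigl(1+O(1/N)\bigr).
\end{equation}
Multiply \eqref{exit} by $e^{NI}$ and recall that $v(j)\to r^j$. By \eqref{rough} and Lemma~\ref{green}, the terms with $l>l_+$ contribute $O(e^{-\veps N^{1/3}})$. So do the terms on which $\Delta$ is bounded away from zero. On the other hand, $e^{NI}u_N(N-j)\geq e^{-C\log^2N}$ by Theorem~\ref{thm1}. Hence $\Delta$ has a zero in $[\delta,\psi(\delta)]$.

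For $\delta N<l\leq l_-$ with $y$ near a zero, Lemma~\ref{green} and \eqref{fine} show that the corresponding term equals
\[
(1+o(1))\,r^jN^{-1}\Theta(y)\,\Pi_j(NK(y))\,e^{-N\Delta(y)}.
\]
The functions $y\mapsto\Pi_j(NK(y))$ are equicontinuous on $[\delta,\psi(\delta)]$ and bounded away from $0$ and $\infty$. In case (a), the terms with $l_-<l\leq l_+$ contribute $O(N^{-1/3})$, and the rest form a Riemann sum for $\Psi_j(N)$. In case (b), neither endpoint of $[\delta,\psi(\delta)]$ is a zero, by the choice of $\delta$ and \eqref{zeros}. Near a zero $y_0$ of order $2n'$,
\[
\frac1N\sum_le^{-N\Delta(l/N)}\sim2\Gamma\Bigl(1+\frac1{2n'}\Bigr)\Bigl(\frac{(2n')!}{N\Delta^{(2n')}(y_0)}\Bigr)^{1/(2n')},
\]
and the sum concentrates at $y_0$. The zeros of largest order dominate, which gives \eqref{delet}.

It remains to prove the last claim in (b). On the circle $(0,\infty)/m^{\zz}$, the measure $\Pi_j(z)\,dz/z$ is the image of the law of $W_j$ restricted to $(0,\infty)$. As $W_j$ is a sum of $j$ independent copies of $W_1$, we have $W_j/j\to1$ in probability. So $r^{-j}\Psi_j(jz)\,dz/z$ converges weakly on the circle to a nonzero measure with finite support. Thus $\Psi_j$ is nonconstant for large $j$. Every point of the circle is a limit point of the integers $N$, so $\Psi_j(N)$ does not converge.\qed

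\subsection{Proof of Theorem~\ref{thm4}}
\textbf{(a)} Let $ad=bc$, so that $L=\ell+\log\lambda$. By \eqref{zeros} and Theorem~\ref{thm2}, for each zero $y\in(0,\delta_0)$ of $\Delta$ the point $1-y$ lies on an orbit $(x_t)_{t\in\zz}$ in $\cR$ with $x_{t+1}=\varphi(x_t)$. This orbit decreases strictly from $1$ to $0$. Put
\[
s_t=x_t(1-x_t),\qquad \zeta_t=S'(x_t),\qquad \sigma_t=s_tS''(x_t).
\]
Regularity gives $\sigma_t>-1$. The first-order condition in \eqref{bellman} and the derivative of \eqref{bellman} give
\begin{equation}
\label{el}
\zeta_t=\log\lambda+\ell(x_{t-1})-\ell(x_t),\qquad \zeta_ts_t=F(x_t)-x_{t+1}.
\end{equation}
Differentiating once more, we get $\varphi'(x_t)=s_{t+1}/(s_t(1+\sigma_{t+1}))$ and
\begin{equation}
\label{riccati}
\sigma_t=F'(x_t)+(2x_t-1)\zeta_t-\varphi'(x_t)=U_t+\frac{s_{t+1}}{s_t}\cdot\frac{\sigma_{t+1}}{1+\sigma_{t+1}},
\end{equation}
where $U_t=\zeta_t(2x_t-F(x_t)-x_{t+1})$. The second equality uses $s_tF'(x_t)=F(x_t)(1-F(x_t))$.

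Let $\gamma_t=1+(\lambda-1)x_t$. Then $F'(x_t)=\lambda/\gamma_t^2$ and $\zeta_t>(F(x_t)-x_t)/s_t=(\lambda-1)/\gamma_t$. Since $\sigma_t>-1$ and $\varphi'(x_t)>0$, the first equality in \eqref{riccati} implies
\begin{equation}
\label{quad}
3\gamma_t^2-(\lambda+1)\gamma_t+\lambda>0\qquad\text{whenever }x_t\leq1/2.
\end{equation}
At $\gamma_t=2$ the left side is $10-\lambda$. So for $\lambda\geq10$ none of these orbits contains the point $1/(\lambda-1)$. If $\Delta\equiv0$, however, the orbits cover $(0,1)$, because the intervals $\varphi^n((1-\delta_0,1))$ have right endpoint $1$ and left endpoints tending to $0$. Hence $\kappa>0$ for $\lambda\geq10$.

Now let $\lambda$ be large; the estimates below are uniform over the orbits. By \eqref{el}, $\zeta_t>\log\lambda$ and $s_t<1/\log\lambda$. Thus every $x_t$ is within $2/\log\lambda$ of $0$ or $1$. Number the orbit so that $x_0>1/2>x_1$. The quadratic in \eqref{quad} is negative on $[2,\lambda/4]$. Therefore $\gamma_t<2$ and $\zeta_t>(\lambda-1)/2$ for $t\geq1$.

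For $t\leq0$, \eqref{el} gives $1-x_t\leq(1-x_{t-1})(1+\zeta_{t-1})$, and then $e^{\zeta_t}\leq2\lambda(1+\zeta_{t-1})$. The supremum $\bar\zeta=\sup_{t\leq0}\zeta_t$ is finite, because $\zeta_t=V'(1-x_t)$ at the zeros $1-x_t$ of $\Delta$. It satisfies $e^{\bar\zeta}\leq2\lambda(1+\bar\zeta)$, so $\bar\zeta\leq2\log\lambda$. As $\zeta_0s_0\geq1/2$, we get $e^{\ell(x_0)}\leq4\log\lambda$.

The first equation in \eqref{el} now shows that $x_t$ and $s_{t+1}/s_t$ are at most $e^{-\lambda/3}$ for $t\geq1$. For these $t$ we also have $\zeta_t\leq2\lambda$, and so $|U_t|\leq2\lambda(\lambda+3)x_t\leq1/4$. Since $\sigma_t\to0$ as $t\to\infty$, downward induction in \eqref{riccati} gives $|\sigma_t|\leq1/2$ for all $t\geq1$. Hence
\[
s_0\sigma_0\geq\bigl(F(x_0)-x_1\bigr)\bigl(2x_0-F(x_0)-x_1\bigr)-s_1\geq1/2,
\]
and $\sigma_0\geq1$. For $t<0$ we have $1-x_{t+1}\geq s_t\log\lambda$, which implies $U_t>0$ and $s_{t+1}/s_t\geq2$. By \eqref{riccati}, $\sigma_t\geq1$ for all $t\leq0$.

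It follows that $\Delta''(y)\geq1/y+V''(y)>0$ at every sufficiently small zero $y$ of $\Delta$. Theorem~\ref{thm3} gives $\kappa=1/2$.

\medskip\noindent
\textbf{(b)} The thresholds $\delta_0$, $\delta$, $\delta'$ and $\eta$ above can be chosen locally uniformly in the payoffs. For $y<x$, the gradient of $h(x,y)$ with respect to the payoffs is $O(F(x)-y)=O(x)$. Efficient paths starting below a fixed $x_*<1$ satisfy $\sum_tx_t\leq C$. Thus $S(x)$ is jointly continuous in $x\in[0,1)$ and the payoffs. A game lies in $\cE$ exactly when $V(y)+S(1-y)$ is constant on $(0,\delta_0)$. So $\cE$ is closed in $\cD$.

Near $x=0$ the function $S=S_0$ is jointly analytic in $x$ and the payoffs. The orbit of a regular point reaches this neighborhood in finitely many steps, each of which is a unique nondegenerate minimum. Joint continuity and the implicit function theorem therefore show that $S$ is jointly analytic near every regular point of every game.

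Fix a game in $\cE$, a small $\delta$, and the interval $\mathcal I=[\delta,\psi(\delta)+\delta]$. For this game $1-y$ is regular for all $y\in\mathcal I$. Hence $\Delta'(y)=V'(y)-S'(1-y)$ is analytic in the payoffs on some ball around the game, for all $y\in\mathcal I$. If the ball is small, then for every game in it $\Delta$ has a zero in $\mathcal I$, by Theorem~\ref{thm3}. Such a game belongs to $\cE$ if and only if $\Delta'(y)=0$ for all $y\in\mathcal I$.

Thus $\cE$ is closed, and near each of its points it is the common zero set of a family of analytic functions. Its interior is then both open and closed in the connected set $\cD$. By (a), $\cE\neq\cD$, so the interior is empty. Locally $\cE$ is therefore contained in the zero set of a nonzero analytic function, and it has measure zero. The same argument on the half-line $\{(\lambda,\lambda,1,1):\lambda>1\}$ shows that $\cE$ has no accumulation point there.\qed

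\section{Appendix: Green function of the branching process}
Let $Z_t$, $\omega_j$ and $\Pi_j$ be as in Section~\ref{branching}, and let $G_\infty(k)=\sum_{t\geq0}P(Z_t=k)$. The following lemma is a summed form of the local limit theorem of Dubuc and Seneta \cite{dubuc}. We claim no novelty for it, and prove it by their Fourier method.
\begin{lemma}
\label{gw}
The function $\Pi_j$ is finite and continuous, and $kG_\infty(k)-\Pi_j(k)\to0$ as $k\to\infty$.
\end{lemma}
\begin{proof}
Let $\Phi_t$ be the $t$-th iterate of $\Phi(s)=e^{m(s-1)}$. Put $\phi_t(u)=\Phi_t(e^{{\rm i}u/m^t})$, so that $\chi_t=\phi_t^j$ is the characteristic function of $m^{-t}Z_t$. By $L^2$ convergence, $\phi_t$ converges locally uniformly with two derivatives to the characteristic function of $W_1$, and these derivatives are uniformly bounded. The law of $Z_t$ has span one for $t\geq1$, and $W_1$ has an absolutely continuous part. Hence
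\[
\sup\{|\phi_t(u)|:t\geq1,\ 1\leq|u|\leq\pi m\}<1.
\]
The fixed point $1/r$ of $\Phi$ attracts the open unit disk and has multiplier $\mu$. So $\Phi_n'$ and $\Phi_n''$ are $O(\mu^n)$ on compact subsets of the disk.

For $t\geq1$ and $1\leq|u|\leq\pi m^t$, take $n=\min(t-1,\lfloor\log_m|u|\rfloor)$. Then $\phi_t(u)=\Phi_n(\phi_{t-n}(u/m^n))$ and $1\leq|u|/m^n\leq\pi m$. With $\alpha=\log(1/\mu)/\log m>0$, the chain rule gives
\[
|\chi_t'(u)|\leq C(1+|u|)^{-1-\alpha},\qquad |\chi_t''(u)|\leq C(1+|u|)^{-2-\alpha}
\]
for $|u|\leq\pi m^t$. Define
\[
\eta_t(z)=\frac1{2\pi{\rm i}}\int_{-\pi m^t}^{\pi m^t}\chi_t'(u)e^{-{\rm i}zu}\,du.
\]
Then $\eta_t(km^{-t})=kP(Z_t=k)$ for integers $k\geq0$. By dominated convergence and Fourier inversion, $\eta_t(z)\to z\omega_j(z)$ uniformly in $z>0$.

Fix $0<\alpha'<\min(\alpha,1)$. Since $\eta_t(0)=0$, the bound on $\chi_t'$ gives $|\eta_t(z)|\leq Cz^{\alpha'}$. At $z=km^{-t}$ the integrand is periodic, and integration by parts gives $|\eta_t(z)|\leq C/z$. In the limit, $z\omega_j(z)\leq C\min(z^{\alpha'},1/z)$. So the series defining $\Pi_j$ converges locally uniformly.

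For $k>j$ we have $kG_\infty(k)=\sum_{t\geq1}\eta_t(km^{-t})$. In this sum and in the one defining $\Pi_j(k)$, the terms with $|t-\log_mk|>n$ total $O(m^{-\alpha'n})$. For fixed $n$, the remaining terms of the two sums differ by $o(1)$ as $k\to\infty$. Letting $n\to\infty$ completes the proof.
\end{proof}

\end{document}
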